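# SWITCHING CURVES AND NO-GAP SECOND-ORDER CONDITIONS FOR BANG-BANG CONTROL OF A ROBIN COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of the Robin coefficient of a semilinear elliptic equation in two or three dimensions. The data are smooth, the control bounds are constant, there is no Tikhonov term, and lowering the coefficient has a positive price. Near a zero of the switching function, the second derivative of the objective is not bounded below by any multiple of the squared $L^1$ norm, so the known second-order conditions based on measures do not apply. We prove that every local minimizer in $L^1$ is bang-bang. It switches at finitely many points in dimension two, and along finitely many disjoint closed $C^1$ curves in dimension three. We then show that a stationary control has quadratic growth in $L^1$ if and only if it has this structure and an explicit quadratic form on the switching set is positive. No structural assumption on the adjoint state is made. If the boundary is connected, the results extend to a volume constraint with a positive multiplier.

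**Key words.** bang-bang control, bilinear boundary control, no-gap second-order conditions, switching set, free boundary

**AMS subject classifications.** 49K20, 49K30, 49N60, 35R35

## 1. Introduction

This paper gives necessary and sufficient conditions for the local optimality of bang-bang controls in a case where the second derivative of the objective is too singular for the existing theory. We consider the problem

$$
\text{(P)}\qquad
\begin{cases}
\text{Minimize} & J(u):=\displaystyle\int_\Omega L(x,y_u)\,dx+\int_\Gamma l(x,y_u)\,dx+\lambda\int_\Gamma(1-u)\,dx\\[4pt]
\text{such that} & 0\le u\le 1\quad\text{a.e. on }\Gamma,
\end{cases}
$$

where $y_u$ solves

$$
-\Delta y+a(\cdot,y)=0\ \text{ in }\Omega,\qquad \partial_{\mathbf n}y+(\alpha+u)\,y=g\ \text{ on }\Gamma. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$ with $n\in\{2,3\}$, all data are smooth, and $\lambda>0$. One may think of $1-u$ as an amount of insulation and of $\lambda$ as its price. Any constant nonnegative bounds on the Robin coefficient can be brought to this form by dilating $\Omega$.

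A local minimizer $\bar u$ with state $\bar y$ and adjoint state $\bar\varphi$ satisfies

$$
\bar u(x)=\begin{cases}0&\text{if }\bar\sigma(x)>0,\\ 1&\text{if }\bar\sigma(x)<0,\end{cases}
\qquad\text{where }\bar\sigma:=-\bar y\bar\varphi-\lambda. \tag{1.2}
$$

We write $Z:=\{x\in\Gamma:\bar\sigma(x)=0\}$.

Second-order theories for bang-bang controls usually begin with a hypothesis on the switching function. For ordinary differential equations one assumes finitely many simple zeros; see, e.g., [13]. For partial differential equations, Casas [4] obtained growth with respect to the state. Casas, D. Wachsmuth, and G. Wachsmuth [5] obtained quadratic growth of the objective in $L^1$ from the structural assumption

$$
|\{|\bar\sigma|\le\varepsilon\}|\le C\varepsilon\qquad\forall\varepsilon>0 \tag{1.3}
$$

together with the condition

$$
J''(\bar u)v^2\ge-\kappa'\|v\|_{L^1}^2 \tag{1.4}
$$

for directions $v$ supported near $Z$, with $\kappa'$ sufficiently small. They showed that (1.4) is equivalent to a condition on measures carried by $Z$, and they left necessary conditions open. No-gap conditions were then found in [9, 21], for problems in which $J''(\bar u)$ extends to measures. Bilinear problems are treated in [6]. That paper covers boundary control for $n=2$ and leaves open the verification of its hypotheses for $n>2$.

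Two questions remain. The first is whether the structure of $Z$ can be deduced from optimality. The second is what replaces (1.4) when the negative curvature of $J$ on measures is infinite. Both arise for (P), where (1.4) fails for every $\kappa'$ as soon as $Z\ne\emptyset$ (Proposition 2.5). We answer both for this problem.

Our first result, Theorem 2.9, states that every local minimizer in $L^1(\Gamma)$ is *regular*. This means that $Z$ is finite if $n=2$, that $Z$ is a finite union of disjoint closed $C^1$ curves if $n=3$, and that $\bar\sigma$ changes sign across $Z$. Moreover,

$$
|\bar\sigma(x)|=\Big(\frac{2\lambda}{\pi}+o(1)\Big)\,d\log\frac1d\qquad\text{as }d=\operatorname{dist}(x,Z)\to0. \tag{1.5}
$$

Thus (1.3) is a consequence of optimality.

By (1.5), the slope of $\bar\sigma$ on $Z$ is infinite. The curvature term of [9] is therefore formally $+\infty$, while $J''(\bar u)$ is $-\infty$ on measures carried by $Z$. We show that these two divergences cancel. What remains is the form

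$$
Q(\eta)=\frac12\iint_{Z\times Z}k(z,z')\big(\eta(z)-\eta(z')\big)^2\,d\omega\,d\omega+\int_ZV\eta^2\,d\omega. \tag{1.6}
$$

Here $-k$ is the kernel of $J''(\bar u)$, $\omega$ is a weighted counting or length measure, and $V$ is computed from two linear boundary value problems. Our second result, Theorem 2.12, states that $Q\ge0$ at every local minimizer and that, for every stationary control,

$$
\text{quadratic growth in }L^1(\Gamma)\iff \bar u\text{ is regular and }Q(\eta)>0\ \text{ for all }\eta\ne0 .
$$

Section 3 treats a volume constraint. It covers, for smooth data and connected $\Gamma$, the monotone maximization problems of Mazari and Privat [14], who proved that the maximizers are bang-bang. To our knowledge, the regularity of these optimal sets was not known.

For distributed bilinear controls, the switching function is $C^1$. There, regularity of the switching set in the plane and partial regularity in higher dimensions were established in [7, 11]. The blow-up limits in the present paper solve the half-Laplacian case of the fractional unstable obstacle problem, whose singular set is studied in [1].

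We borrow several ideas.

- Following a Taylor coefficient through the scales is the method of [2].
- Comparing a set with unions and intersections of its deformations is due to [17, 10].
- The kernel estimate (2.19) is a symmetrized relative of an inequality of Sawyer [18].
- The identity (2.23) is a form of the calibration for nonlocal perimeters in [3, 16].

Forms like (1.6) are known as second variations of nonlocal energies under smooth deformations [12]. For $n=3$, the principal part of (1.6) is that of the logarithmic Laplacian [8].

## 2. A bilinear boundary control problem

### 2.1. Preliminary results

The following assumptions hold throughout this section.

**(A1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain with $C^\infty$ boundary $\Gamma$, and $\alpha\ge0$ is a constant.

**(A2)** $a,L\in C^\infty(\bar\Omega\times\mathbb R)$, $l\in C^\infty(\Gamma\times\mathbb R)$, $g\in C^\infty(\Gamma)$, and $a_y\ge0$.

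**(A3)** $\lambda>0$.

Let $\mathcal U_{\rm ad}:=\{u\in L^\infty(\Gamma):0\le u\le1,\ \alpha+u\not\equiv0\}$, and let $\|\cdot\|_1$ be the norm of $L^1(\Gamma)$. We fix $\bar u\in\mathcal U_{\rm ad}$. All estimates below concern admissible controls in a small $L^1$ neighborhood of $\bar u$, and the constants are uniform there.

Equation (1.1) has a unique solution $y_u\in H^1(\Omega)\cap C(\bar\Omega)$; see [20, Chapter 4]. The same holds for the adjoint equation

$$
-\Delta\varphi_u+a_y(\cdot,y_u)\varphi_u=L_y(\cdot,y_u),\qquad \partial_{\mathbf n}\varphi_u+(\alpha+u)\varphi_u=l_y(\cdot,y_u).
$$

We put $\sigma_u:=-y_u\varphi_u-\lambda$ on $\Gamma$. Subtracting the equations for $u$ and $\bar u$ and using the $L^\infty$ estimate for data in $L^4$ gives

$$
\|y_u-\bar y\|_{\infty}+\|\varphi_u-\bar\varphi\|_{\infty}\le C\|u-\bar u\|_{L^4(\Gamma)}\le C\|u-\bar u\|_1^{1/4}. \tag{2.1}
$$

Let $K$ be twice the fundamental solution of $-\Delta$, normalized by

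$$
K(x)=\frac1\pi\log\frac{3\operatorname{diam}\Omega}{|x|}\quad(n=2),\qquad K(x)=\frac1{2\pi|x|}\quad(n=3).
$$

We use three classical facts on smooth domains; see [15, 19].

1. The Neumann operator $-\Delta+1$ is an isomorphism from $W^{1,p}(\Omega)$ onto $W^{1,p'}(\Omega)^*$ for $1<p<\infty$. In particular, $\bar y,\bar\varphi\in C^{0,3/4}(\bar\Omega)$.
2. Its Green function $G^0$ is continuous off the diagonal and satisfies $|G^0(x,x')|\le CK(x-x')$. For $x,x'\in\Gamma$ one has $G^0(x,x')=(1+o(1))K(x-x')$ as $|x-x'|\to0$.
3. The single and double layer operators on $\Gamma$ map $C^{0,3/4}(\Gamma)$ into $C^{1,3/4}(\Gamma)$.

Let $G_u$ be the Green function of $-\Delta+a_y(\cdot,y_u)$ with boundary operator $\partial_{\mathbf n}+\alpha+u$.

**Lemma 2.1.** *The function $G_u$ is symmetric and has the properties listed for $G^0$. Moreover, $|G_u-G_{\bar u}|\le C\|u-\bar u\|_1^{1/4}K$ on $\bar\Omega\times\bar\Omega$.*

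*Proof.* Write $G_u=G^0+G^1+G^2$ with

$$
G^1(x,x')=-\int_\Omega G^0(x,\cdot)(a_y-1)G^0(\cdot,x')-\int_\Gamma G^0(x,\cdot)(\alpha+u)G^0(\cdot,x').
$$

This function is continuous off the diagonal. It is bounded if $n=2$, and it is $O(1+|\log|x-x'||)$ if $n=3$. The remainder $G^2(\cdot,x')$ solves the linearized problem with data $-(a_y-1)G^1(\cdot,x')$ and $-(\alpha+u)G^1(\cdot,x')$. These data are bounded in $L^4$ and depend continuously on $x'$, so $G^2$ is bounded and continuous.

For the last claim we use the resolvent identity

$$
G_u(x,x')-G_{\bar u}(x,x')=-\int_\Omega G_u(x,\cdot)\,[a_y(\cdot,y_u)-a_y(\cdot,\bar y)]\,G_{\bar u}(\cdot,x')-\int_\Gamma G_u(x,\cdot)(u-\bar u)G_{\bar u}(\cdot,x').
$$

We have $\min\{K(x-x''),K(x''-x')\}\le2K(x-x')$, and $K(x-\cdot)$ is bounded in $L^{4/3}(\Gamma)$. The claim now follows from (2.1) and Hölder's inequality. ∎

**Theorem 2.2.** *For $v\in L^\infty(\Gamma)$,*

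$$
J'(u)v=\int_\Gamma\sigma_uv,\qquad J''(u)v^2=-\iint_{\Gamma\times\Gamma}k_u(x,x')\,v(x)v(x'),
$$

*where $k_u$ is symmetric and continuous off the diagonal. With $k:=k_{\bar u}$,*

$$
|k_u|\le CK,\qquad |k_u-k|\le C\|u-\bar u\|_1^{1/4}K, \tag{2.2}
$$

$$
k(x,x')=\big(2\lambda+2\bar\sigma(x)+o(1)\big)K(x-x')\quad\text{uniformly as }|x-x'|\to0. \tag{2.3}
$$

*Proof.* By the implicit function theorem, $u\mapsto(y_u,\varphi_u)$ is smooth from $L^\infty(\Gamma)$ to $C(\bar\Omega)^2$. The linearized state is $\hat y=-\int_\Gamma G_u(\cdot,x')y_u(x')v(x')\,dx'$. The usual adjoint computation gives the formula for $J'$ and

$$
J''(u)v^2=\int_\Omega(L_{yy}-\varphi_ua_{yy})\hat y^2+\int_\Gamma l_{yy}\hat y^2-2\int_\Gamma\varphi_u\hat y\,v .
$$

Hence

$$
\begin{aligned}
k_u(x,x')={}&-\big[\varphi_u(x)y_u(x')+\varphi_u(x')y_u(x)\big]G_u(x,x')\\
&-y_u(x)y_u(x')\Big[\int_\Omega(L_{yy}-\varphi_ua_{yy})G_u(\cdot,x)G_u(\cdot,x')+\int_\Gamma l_{yy}G_u(\cdot,x)G_u(\cdot,x')\Big].
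\end{aligned}
$$

The last bracket obeys the same bounds as $G^1$, so it is $o(K)$ near the diagonal. Lemma 2.1 and (2.1) give (2.2) and (2.3). ∎

In double integrals, a prime denotes evaluation at the second variable. For $v=u-\bar u$, Theorem 2.2 yields

$$
\sigma_u(x)-\bar\sigma(x)=-\int_0^1\!\!\int_\Gamma k_{\bar u+\theta v}(x,x')v(x')\,dx'\,d\theta\qquad\forall x\in\Gamma, \tag{2.4}
$$

since both sides are continuous in $x$. It also yields, for some $\theta\in[0,1]$,

$$
J(u)-J(\bar u)=\int_\Gamma\bar\sigma v-\frac12\iint k_{\bar u+\theta v}\,vv'. \tag{2.5}
$$

The switching function depends smoothly on deformations of the control, provided it is evaluated in the moving frame.

**Lemma 2.3.** *Let $X$ be a smooth vector field on $\bar\Omega$ that is tangent to $\Gamma$. Let $\Phi_t$ be its flow and $u_t:=\bar u\circ\Phi_{-t}$. Then $t\mapsto\sigma_{u_t}\circ\Phi_t\in C(\Gamma)$ is smooth near $t=0$.*

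*Proof.* The function $y=y_{u_t}\circ\Phi_t$ is characterized by

$$
\int_\Omega\big(A_t\nabla y\cdot\nabla\psi+a(\Phi_t,y)\,j_t\,\psi\big)+\int_\Gamma\big((\alpha+\bar u)y-g\circ\Phi_t\big)j_t^\Gamma\,\psi=0\qquad\forall\psi .
$$

The matrix $A_t$ and the Jacobians $j_t,j_t^\Gamma$ are smooth in $(t,x)$. The left-hand side defines a smooth map $\mathbb R\times W^{1,4}(\Omega)\to W^{1,4/3}(\Omega)^*$. Its derivative in $y$ at $(0,\bar y)$ is an injective compact perturbation of $-\Delta+1$, hence an isomorphism. So $t\mapsto y_{u_t}\circ\Phi_t\in W^{1,4}(\Omega)\subset C(\bar\Omega)$ is smooth. The same argument applies to $\varphi_{u_t}\circ\Phi_t$. ∎

**Definition 2.4.** The control $\bar u$ is *stationary* if (1.2) holds a.e. It is a *local minimizer* if there is $\varepsilon>0$ such that

$$
J(u)\ge J(\bar u)+\kappa\|u-\bar u\|_1^2\qquad\text{for all }u\in\mathcal U_{\rm ad}\text{ with }\|u-\bar u\|_1\le\varepsilon \tag{2.6}
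$$

holds with $\kappa=0$. It has *quadratic growth* if (2.6) holds with some $\kappa>0$ and $\varepsilon>0$.

Local minimizers are stationary. From now on $\bar u$ is stationary. If $Z=\emptyset$, then (2.1) and the mean value theorem give $J(u)-J(\bar u)\ge c\|u-\bar u\|_1$ near $\bar u$, and there is nothing to discuss. We therefore assume $Z\neq\emptyset$.

### 2.2. Discussion of second-order conditions on measures

In [5], condition (1.4) is imposed on the cone $C^\tau_{\bar u}$ of directions that are tangent to the control constraints and vanish where $|\bar\sigma|>\tau$.

**Proposition 2.5.** *For every $\tau>0$, the quotient $J''(\bar u)v^2/\|v\|_1^2$ is unbounded below on $C^\tau_{\bar u}\setminus\{0\}$.*

*Proof.* Let $x_0\in Z$. For small $r$, one of the functions $(1-\bar u)\mathbf 1_{B_r(x_0)}$ and $-\bar u\mathbf 1_{B_r(x_0)}$ is a nonzero element $v$ of the cone. It has one sign, so (2.3) gives $J''(\bar u)v^2\le-\lambda\,(\min_{|x|\le2r}K)\,\|v\|_1^2$. Let $r\to0$. ∎

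The two terms in (2.5) must therefore be treated together. For this we first need to know the shape of $Z$.

### 2.3. The switching function near its zeros

Let $x_0\in Z$. Near $x_0$, the boundary is a graph $x(\xi)=x_0+\xi+\gamma(\xi)\mathbf n(x_0)$, $|\xi|<r_0$, over its tangent space, which we identify with $\mathbb R^{n-1}$. We regard functions on $\Gamma$ as functions of $\xi$. The radius $r_0$ and the constants in Lemma 2.6 and (2.7)–(2.10) do not depend on $x_0$. Put

$$
w:=-\bar\sigma/(2\lambda).
$$

Then $\bar u=1$ where $w>0$, and $\bar u=0$ where $w<0$.

**Lemma 2.6.** *There is $b\in\mathbb R^{n-1}$ with $|b|\le C$ such that, for $|\xi|\le r_0/2$,*

$$
w(\xi)=P(\xi)+b\cdot\xi+O(|\xi|^{3/2}),\qquad P(\xi):=\int_{|\zeta|<r_0}\big[K(\xi-\zeta)-K(\zeta)\big]\bar u(\zeta)\,d\zeta .
$$

*Proof.* Green's representation formula and the mapping properties of the layer operators show that

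$$
\bar y+\int_\Gamma K(\cdot-x')\bar u(x')\bar y(x')\,dx'\in C^{1,3/4}(\Gamma).
$$

The part of the integral outside the coordinate patch is smooth for $|\xi|\le r_0/2$. The part inside equals

$$
\int_{|\zeta|<r_0}\big[\bar y(0)K(\xi-\zeta)+R(\xi,\zeta)\big]\bar u(\zeta)\,d\zeta .
$$

Since $\gamma$ vanishes to second order at $0$ and $\bar y\in C^{0,3/4}$, the kernel $R$ satisfies

$$
|R|\le C(|\xi|+|\zeta|)^{3/4}K(\xi-\zeta),\qquad |D_\xi^iR|\le C|\zeta|^{3/4+2-n-i}\quad\text{for }|\zeta|\ge2|\xi|,\ i=1,2.
$$

Splitting the integral at $|\zeta|=2|\xi|$, we find

$$
\int|R(\xi,\zeta)-R(0,\zeta)-\nabla_\xi R(0,\zeta)\cdot\xi|\,d\zeta\le C|\xi|^{3/2}.
$$

Hence $\bar y(\xi)-\bar y(0)=-\bar y(0)P(\xi)+b_1\cdot\xi+O(|\xi|^{3/2})$ with $|b_1|\le C$. The analogous formula holds for $\bar\varphi$. The product of the two increments is $O(|\xi|^{3/2})$ by Hölder continuity. Since $\bar y(0)\bar\varphi(0)=-\lambda$, the assertion follows. ∎

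Let $c_2=1/\pi$ and $c_3=1/(2\pi)$. For $0<r\le r_0/2$ we define the *slope at scale $r$* by

$$
p(r):=b+c_n\int_{r<|\zeta|<r_0}\frac{\zeta}{|\zeta|^n}\,\bar u(\zeta)\,d\zeta ,
$$

and we set

$$
\tilde K(\xi,\zeta):=K(\xi-\zeta)-K(\zeta)-c_n\mathbf 1_{\{|\zeta|>1\}}\frac{\xi\cdot\zeta}{|\zeta|^n}.
$$

The map $\xi\mapsto\tilde K(\xi,\cdot)$ is continuous with values in $L^1(\mathbb R^{n-1})$. Rescaling Lemma 2.6 gives

$$
\frac{w(r\xi)}r=p(r)\cdot\xi+\int_{|\zeta|<r_0/r}\tilde K(\xi,\zeta)\,\bar u(r\zeta)\,d\zeta+O(r^{1/2}|\xi|^{3/2}). \tag{2.7}
$$

In particular,

$$
|w(\xi)-p(r)\cdot\xi|\le C_0\,r\qquad\text{for }|\xi|\le r. \tag{2.8}
$$

As a function of $s=\log(1/r)$, the slope is Lipschitz, and for a.e. $s$,

$$
\frac{dp}{ds}=c_n\int_{S^{n-2}}\bar u(r\vartheta)\,\vartheta\,d\vartheta . \tag{2.9}
$$

**Definition 2.7.** The zero $x_0$ is *degenerate* if $p$ is bounded. The control $\bar u$ is *regular* if both of the following hold:

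- $Z$ is a finite set ($n=2$) or a finite union of pairwise disjoint simple closed $C^1$ curves ($n=3$);
- near each point of $Z$, the function $\bar\sigma$ has opposite signs on the two sides of $Z$.

For a regular control, $\nu$ denotes the unit normal of $Z$ in $\Gamma$ that points into $\{\bar\sigma>0\}$.

**Proposition 2.8.** *A stationary control is regular if and only if it has no degenerate zero. In that case (1.5) holds.*

*Proof.* If $\bar u$ is regular, then (2.9) gives $dp/ds\to-\nu(x_0)/\pi$, so $p$ is unbounded.

Conversely, suppose that no zero is degenerate. By (2.8), $\bar u(r\vartheta)=\mathbf 1_{\{p\cdot\vartheta>0\}}$ whenever $|p\cdot\vartheta|>C_0$. Thus (2.9) becomes

$$
\frac{dp}{ds}=\frac1\pi\frac p{|p|}+O\Big(\frac1{|p|}\Big). \tag{2.10}
$$

Hence there is $M$, independent of $x_0$, such that once $|p|$ exceeds $M$, it keeps increasing at a rate of at least $1/(2\pi)$.

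By (2.8), $|p(r)|$ differs from $r^{-1}\max_{|\xi|\le r}|w|$ by at most $C_0$. So if $|p(r)|$ is large enough at $x_0$, then $|p(2r)|>M$ at all zeros close to $x_0$. Since $Z$ is compact, there is $r_1>0$ such that $|p(r)|>M$ for all $x_0\in Z$ and all $r\le r_1$.

Now (2.10) gives $|p(r)|=(1/\pi+o(1))\log(1/r)$, uniformly on $Z$. It also gives $|\frac d{ds}(p/|p|)|\le C|p|^{-2}$, which is integrable in $s$. Therefore $p/|p|$ has a limit, which we call $-\nu(x_0)$, and $p=-|p|\,\nu(x_0)+O(1)$. With (2.8) we obtain, uniformly in $x_0\in Z$,

$$
\bar\sigma(x)=2\lambda|p(r)|\;\nu(x_0)\cdot(x-x_0)+O(r)\qquad\text{for }x\in\Gamma,\ |x-x_0|\le r\le r_1. \tag{2.11}
$$

For $n=2$, this shows that every zero is isolated and is a sign change.

Let $n=3$. Compare (2.11) for two zeros at distance $o(r)$ and divide by $r\log(1/r)$. This shows that $\nu$ is continuous on $Z$. Taking $x\in Z$ in (2.11) gives

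$$
|\nu(x_0)\cdot(x-x_0)|\le C|x-x_0|\big/\log(1/|x-x_0|).
$$

Consider a small coordinate square centered at a zero $x_0$, with one pair of sides parallel to $\nu(x_0)$. By the last inequality and the continuity of $\nu$, each segment across the square in the direction $\nu(x_0)$ meets $Z$ at most once. By (2.11), $\bar\sigma$ has opposite signs at its ends. So $Z$ is a graph in the square, and the last inequality shows that this graph is differentiable with the continuous normal $\nu$. Hence $Z$ is a compact one-dimensional $C^1$ submanifold, and $\bar u$ is regular.

Finally, (1.5) follows from (2.11) by taking for $x_0$ a point of $Z$ nearest to $x$. ∎

The sign of $\lambda$ is essential here. For $\lambda<0$, Lemma 2.6 is unchanged, but the leading term in (2.10) has the opposite sign. Then $p$ stays bounded, and by (2.9) no stationary control can jump from $0$ to $1$ at a point ($n=2$) or across a $C^1$ arc ($n=3$).

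### 2.4. Regularity of local minimizers in $L^1(\Gamma)$

This subsection is devoted to our first main result.

**Theorem 2.9.** *Under* (A1)–(A3), *every local minimizer of* (P) *is regular. In particular, it is bang-bang, (1.5) holds, and $|\{|\bar\sigma|\le\varepsilon\}|\le C\varepsilon/\log(1/\varepsilon)$ for small $\varepsilon>0$.*

By Proposition 2.8, we have to exclude degenerate zeros. The case $n=3$ needs two lemmas. In both, $n=3$, $\bar u$ is a local minimizer, and $x_0$ is a degenerate zero.

A *blow-up* is a weak-star limit in $L^\infty(\mathbb R^2)$ of the functions $\bar u(r_j\,\cdot)$, extended by zero, along some sequence $r_j\to0$. Blow-ups exist by weak-star compactness. By a diagonal argument, every weak-star limit of dilations of a blow-up is again a blow-up.

**Lemma 2.10.** *For every blow-up $u_0$ there is $b_0\in\mathbb R^2$ such that the continuous function*

$$
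w_0(\xi):=b_0\cdot\xi+\int_{\mathbb R^2}\tilde K(\xi,\zeta)u_0(\zeta)\,d\zeta \tag{2.12}
$$

*has the following properties.*

(a) *$u_0=1$ a.e. on $\{w_0>0\}$ and $u_0=0$ a.e. on $\{w_0<0\}$.*

(b) *The integrals $\int_{\delta<|\zeta|<1}u_0(\zeta)\,\zeta|\zeta|^{-3}d\zeta$ are bounded for $\delta\in(0,1)$.*

(c) *For every compactly supported $v$ with $0\le u_0+v\le1$,*

$$
F(v):=-\int w_0v-\frac12\iint K(\xi-\zeta)\,v(\xi)v(\zeta)\ge0 .
$$

*Moreover, $u_0$ is not constant.*

*Proof.* Pass to a subsequence with $p(r_j)\to b_0$. By (2.7), $w_j:=w(r_j\,\cdot)/r_j\to w_0$ locally uniformly, and (a) follows. The integral in (b) is the limit of $2\pi\,(p(\delta r_j)-p(r_j))$, which is bounded.

For (c), let $v$ be supported in $B_R$ and put $v_j:=(u_0+v-\bar u(r_j\,\cdot))\mathbf 1_{B_R}$. The control $\bar u+v_j(\cdot/r_j)$ is admissible and tends to $\bar u$ in $L^1(\Gamma)$. By (2.2), (2.3), and (2.5),

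$$
0\le J\big(\bar u+v_j(\cdot/r_j)\big)-J(\bar u)=2\lambda r_j^3\Big[-\int w_jv_j-\frac12\iint Kv_jv_j'+o(1)\Big]. \tag{2.13}
$$

We have $v_j\rightharpoonup v$ in $L^2(B_R)$, and $K$ defines a compact operator on this space. This proves (c).

Finally, $\int\tilde K(\xi,\zeta)\,d\zeta=0$. Indeed, the last term of $\tilde K$ is odd in $\zeta$, and $\int_{B_R}[K(\xi-\zeta)-K(\zeta)]\,d\zeta=O(|\xi|^2/R)$. So if $u_0$ were constant, $w_0$ would be linear, hence zero by (a). Then (c) would fail for any admissible $v\neq0$ of one sign. ∎

The next lemma is a second-order necessary condition for $u_0$. It requires no regularity of the set $\{w_0=0\}$.

**Lemma 2.11.** *Every blow-up $u_0$ belongs to $BV_{\rm loc}(\mathbb R^2)$. Let $e$ be a unit vector, let $0\le\psi\in C_c^\infty(B_R)$, and let $\chi\in C_c^\infty(\mathbb R^2)$ equal $1$ on $B_{2R}$. Put*

$$
f:=\chi u_0,\qquad h:=w_0-K*f,\qquad \mu:=\partial_ef=\varsigma|\mu|\quad\text{with }\varsigma=\pm1 .
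$$

*Then $h$ is smooth in $B_{2R}$, and*

$$
0\le\int\psi^2\,\partial_eh\,d\mu+\iint K(\xi-\zeta)\Big[\tfrac12(\psi^2+\psi'^2)\,\varsigma\varsigma'-\psi\psi'\Big]d|\mu|\,d|\mu| . \tag{2.14}
$$

*Proof.* The smoothness of $h$ follows from (2.12). For small $|s|$, the map $\Psi_s:=\mathrm{id}+s\psi e$ is a diffeomorphism. Put $f_s:=f\circ\Psi_s$ and

$$
E(s):=-\frac12\iint Kf_sf_s'-\int_{B_R}hf_s .
$$

Then $v_s:=f_s-f=u_0\circ\Psi_s-u_0$ is admissible in Lemma 2.10(c), and $F(v_s)=E(s)-E(0)$.

After a change of variables, $s$ occurs only in $h\circ\Psi_s^{-1}$, in the Jacobians, and in the kernel $K(\Psi_s^{-1}\xi-\Psi_s^{-1}\zeta)$. The $s$-derivatives of this kernel are bounded by $CK(\xi-\zeta)$. So $E$ is smooth. Moreover, for fixed $h$, the number $E''(0)$ is continuous in $f$ under bounded a.e. convergence with supports in a fixed ball.

Let $d_s:=f_s-f_{-s}$ for $s>0$. Since $F$ is quadratic,

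$$
F(v_s)+F(v_{-s})=F\big(\max(v_s,v_{-s})\big)+F\big(\min(v_s,v_{-s})\big)+\iint K\,d_s^+(d_s^-)' .
$$

The first two terms on the right are nonnegative, and therefore

$$
\iint K\,d_s^+(d_s^-)'\le s^2E''(0)+o(s^2). \tag{2.15}
$$

In particular, $\int d_s^+\cdot\int d_s^-\le Cs^2$. A change of variables also gives $|\int d_s|\le Cs$. Together these imply $\int|d_s|\le Cs$. Since $d_s/(2s)\to\psi\,\partial_eu_0$ in distributions and $\psi,R,e$ are arbitrary, $u_0\in BV_{\rm loc}$.

Along a subsequence, $d_s^\pm/(2s)$ converge weakly-star to nonnegative measures whose difference is $\psi\mu$. These limits dominate $\psi\mu^\pm$. As $K$ is nonnegative and lower semicontinuous, (2.15) gives

$$
E''(0)\ge4\iint K\psi\psi'\,d\mu^+d\mu^-=\iint K\psi\psi'(1-\varsigma\varsigma')\,d|\mu|\,d|\mu| . \tag{2.16}
$$

The diagonal is a null set here, because the derivative of a $BV$ function in the plane has no atoms.

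It remains to compute $E''(0)$. If $f$ is smooth, the first two derivatives of $f_s$ at $s=0$ are $\psi\partial_ef$ and $\psi^2\partial_e^2f$. One integration by parts gives

$$
E''(0)=\int\partial_e(\psi^2)\,(K*f+h)\,d\mu+\int\psi^2\partial_eh\,d\mu+\frac12\iint K(\psi-\psi')^2\,d\mu\,d\mu . \tag{2.17}
$$

This formula extends to our $f\in BV\cap L^\infty$ by mollification, since $K(\psi-\psi')^2$ is continuous and the potentials $K*f$ converge uniformly. The first term vanishes, because $K*f+h=w_0$ is zero on $\operatorname{supp}\mu\cap B_R$ by Lemma 2.10(a). Combining (2.16) and (2.17) gives (2.14). ∎

*Proof of Theorem 2.9.* Suppose that $x_0$ is a degenerate zero. By (2.8), $|\bar\sigma(x)|\le C|x-x_0|$.

*The case $n=2$.* Let $I$ be the arc of length $2r$ centered at $x_0$. One of the functions $(1-\bar u)\mathbf 1_I$ and $-\bar u\mathbf 1_I$ has $L^1$ norm at least $r$. Scale it down to a function $v$ with $\|v\|_1=r$. By (2.2), (2.3), and (2.5),

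$$
J(\bar u+v)-J(\bar u)\le Cr^2-\frac{\lambda}{2\pi}\,r^2\log\frac1r<0 \tag{2.18}
$$

for small $r$, a contradiction.

*The case $n=3$.* Let $u_0$ be a blow-up. Fix a cutoff $0\le\chi_0\in C_c^\infty(B_2)$ with $\chi_0=1$ on $B_1$. We apply Lemma 2.11 with $R=2$ and

$$
\psi:=\chi_0\,\varrho^{-1/2},\qquad\varrho(\xi):=(\delta^2+|\xi|^2)^{1/2},\qquad0<\delta<1 .
$$

The measure $\mu$ and the function $h$ do not depend on $\delta$, and neither do the constants below.

*Step 1. If $q$ is a bounded Borel function with $|q(\xi)-q(0)|\le C|\xi|$, then $\int q\varrho^{-1}d\mu$ is bounded in $\delta$.*

The function $(q-q(0)\chi_0)/\varrho$ is uniformly bounded, so it suffices to treat $q=\chi_0$. In that case

$$
\int\frac{\chi_0}{\varrho}\,d\mu=-\int u_0\,\partial_e\Big(\frac{\chi_0}\varrho\Big)=\int_{B_1}u_0\frac{\xi\cdot e}{\varrho^3}+O(1)=\int_{\delta<|\xi|<1}u_0\frac{\xi\cdot e}{|\xi|^3}+O(1).
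$$

This is bounded by Lemma 2.10(b).

*Step 2. The part of the double integral in (2.14) over $B_1\times B_1$ is bounded below.*

The first term of (2.14) is bounded by Step 1. It is thus enough to bound the rest of the double integral from above.

If $\xi,\zeta\notin B_{1/2}$, the integrand is at most $\frac12K(\psi-\psi')^2\le C$. If $\xi\in B_{1/2}$ and $\zeta\notin B_1$, it is at most $\frac12K\varrho(\xi)^{-1}\varsigma\varsigma'+C$. The integral of this expression is bounded by Step 1, applied to

$$
q(\xi)=\mathbf 1_{B_{1/2}}(\xi)\int_{|\zeta|\ge1}K(\xi-\zeta)\,d\mu(\zeta).
$$

By symmetry, these cases cover all pairs outside $B_1\times B_1$.

*Step 3. A pointwise estimate.*

On $B_1\times B_1$, the integrand multiplied by $2\pi$ equals

$$
\frac{\varsigma\varsigma'}{2\varrho\varrho'}+\frac{(\varrho+\varrho'-|\xi-\zeta|)\,\varsigma\varsigma'-2\sqrt{\varrho\varrho'}}{2\varrho\varrho'\,|\xi-\zeta|}.
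$$

We have $|\varrho-\varrho'|\le|\xi-\zeta|\le\varrho+\varrho'$. By the second inequality, the last fraction is largest when $\varsigma\varsigma'=1$. By the first, it is then

$$
\frac{(\sqrt\varrho-\sqrt{\varrho'})^2-|\xi-\zeta|}{2\varrho\varrho'|\xi-\zeta|}\le\frac1{2\varrho\varrho'}\left(\frac{|\sqrt\varrho-\sqrt{\varrho'}|}{\sqrt\varrho+\sqrt{\varrho'}}-1\right)=-\frac1{\varrho\varrho'}\,\frac{\min(\sqrt\varrho,\sqrt{\varrho'})}{\sqrt\varrho+\sqrt{\varrho'}} . \tag{2.19}
$$

This is negative everywhere. It is at most $-1/(3\varrho\varrho')$ if $\xi$ and $\zeta$ lie in the same annulus $A_i:=B_{2^{-i}}\setminus B_{2^{-i-1}}$.

*Step 4. Conclusion.*

Steps 1–3 yield

$$
\frac13\sum_{i\ge0}\Big(\int_{A_i}\frac{d|\mu|}\varrho\Big)^2\le C+\frac12\Big(\int_{B_1}\frac{d\mu}\varrho\Big)^2\le C .
$$

Letting $\delta\to0$, we get $\sum_i(2^i|\mu|(A_i))^2<\infty$. Hence $|\mu|(B_r)=o(r)$ as $r\to0$. This holds for both coordinate directions $e$, so $|Du_0|(B_r)=o(r)$.

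Consequently, the total variation of $u_0(r\,\cdot)$ on every fixed ball tends to zero as $r\to0$. Any weak-star limit of these dilations is a constant blow-up, which contradicts Lemma 2.10.

So no zero is degenerate. Proposition 2.8 gives regularity and (1.5), and the measure estimate follows from (1.5). ∎

### 2.5. Second-order conditions on the set $Z$

Let $\bar u$ be regular. Since $\nu$ is continuous, there is a smooth field $X$ as in Lemma 2.3 with $X\cdot\nu>0$ on $Z$. We fix any such field.

For small $\delta$, the map $(z,t)\mapsto\Phi_t(z)$ is a $C^1$ diffeomorphism from $Z\times[-\delta,\delta]$ onto a neighborhood $\Gamma_\delta$ of $Z$. We write $x=(z,t)$ and $x'=(z',t')$. In these coordinates,

$$
dx=(1+O(t))\,d\omega(z)\,dt,\qquad\omega:=(X\cdot\nu)\,\mathcal H^{n-2}|_Z .
$$

On $\Gamma_\delta$ we have $\bar u(x')=\mathbf 1_{\{t'<0\}}$. For $|t|\le\delta$, the control $u_t$ of Lemma 2.3 equals $\mathbf 1_{\{t'<t\}}$ on $\Gamma_\delta$ and $\bar u$ elsewhere. By that lemma,

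$$
V(z):=\frac d{dt}\Big|_{t=0}\sigma_{u_t}(\Phi_t(z))
$$

defines a continuous function on $Z$. It equals $-(\dot y\bar\varphi+\bar y\dot\varphi)$, where $\dot y$ and $\dot\varphi$ are the material derivatives of the state and the adjoint state.

For $\eta\in L^2(Z):=L^2(Z,\omega)$ we define $Q(\eta)$ by (1.6), with the diagonal omitted from the double integral. By (2.3),

$$
k(x,x')\ge\lambda K(x-x')-C\qquad\text{on }\Gamma_\delta\times\Gamma_\delta \tag{2.20}
$$

for small $\delta$. So $Q(\eta)\in(-\infty,+\infty]$ is well defined. For $n=2$, $Q$ is a quadratic form in finitely many variables.

**Theorem 2.12.** *Suppose that* (A1)–(A3) *hold and that $\bar u$ is stationary with $Z\ne\emptyset$. If $\bar u$ is a local minimizer, then it is regular and $Q\ge0$ on $L^2(Z)$. Furthermore, the following statements are equivalent.*

(i) *$\bar u$ has quadratic growth in $L^1(\Gamma)$.*

(ii) *$\bar u$ is regular and $Q(\eta)>0$ for all $\eta\in L^2(Z)\setminus\{0\}$.*

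(iii) *There are $c,\varepsilon>0$ such that all $u\in\mathcal U_{\rm ad}$ with $\|u-\bar u\|_1\le\varepsilon$ satisfy*

$$
J(u)\ge J(\bar u)+c\int_\Gamma\operatorname{dist}(x,Z)\,|u-\bar u|\,dx .
$$

The proof rests on an expansion in which the divergent terms have already cancelled. Let $u\in\mathcal U_{\rm ad}$ be such that $v=u-\bar u$ vanishes outside $\Gamma_\delta$. Put

$$
\eta_v(z):=\int v(z,t)\,dt,\qquad\tau_v(z):=\int t\,v(z,t)\,dt,\qquad\mathcal N(v):=\int_Z\tau_v\,d\omega .
$$

Since $|v|\le1$ and $tv\ge0$, we have $\tau_v\ge\frac12(\int v^+dt)^2+\frac12(\int v^-dt)^2$. Therefore

$$
\tau_v\ge\tfrac12\eta_v^2,\qquad\|v\|_1^2\le C\mathcal N(v). \tag{2.21}
$$

**Lemma 2.13.** *Let $\bar u$ be regular. As $\delta\to0$, uniformly for $u$ as above,*

$$
J(u)-J(\bar u)=\iint_{\{t'<t\}}k(x,x')\,u(x)\big(1-u(x')\big)\,dx'dx+\int_ZV\tau_v\,d\omega+o(1)\,\mathcal N(v), \tag{2.22}
$$

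*where $x$ and $x'$ range over $\Gamma_\delta$.*

*Proof.* For every symmetric integrable kernel $H$ on $\Gamma_\delta\times\Gamma_\delta$ we have

$$
\iint H\,v(x)\,(u_t-\bar u)(x')-\frac12\iint H\,vv'=\iint_{\{t'<t\}}H\,u\,(1-u'). \tag{2.23}
$$

Here $t$ is the coordinate of $x$. To see this, use the symmetry of $H$ to write the left-hand side as an integral over $\{t'<t\}$. On this set $u_t(x')=1$ and $u_{t'}(x)=0$, so the factor multiplying $H$ is

$$
v(1-\bar u')-v'\bar u-vv'=u(1-u')-\bar u(1-\bar u').
$$

The last product vanishes when $t'<t$, which proves (2.23).

Taking $H=k$, we obtain

$$
\int\bar\sigma v-\frac12\iint k\,vv'=\iint_{\{t'<t\}}k\,u(1-u')+\int\rho\,v,\qquad\rho(x):=\bar\sigma(x)-\int k(x,x')(u_t-\bar u)(x')\,dx' .
$$

Since $Z$ is a finite set or a compact $C^1$ curve,

$$
\sup_{x\in\Gamma}\int_{\Gamma_s}K(x-x')\,dx'\le Cs\log(1/s)\qquad\text{for small }s. \tag{2.24}
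$$

We have $\|u_t-\bar u\|_1\le C|t|$. Hence (2.2), (2.4), (2.24), and Lemma 2.3 give, uniformly in $z$,

$$
\rho(z,t)=\sigma_{u_t}(\Phi_t(z))+O\big(|t|^{5/4}\log(1/|t|)\big)=V(z)\,t+o(t). \tag{2.25}
$$

Thus $\int\rho v=\int_ZV\tau_v\,d\omega+o(1)\mathcal N(v)$.

It remains to replace $k_{\bar u+\theta v}$ by $k$ in (2.5). Let $m:=\|v\|_1\le C\delta$. By (2.2), the error is at most $Cm^{1/4}\iint K|v||v'|$. By symmetry we may restrict this integral to $|t'|\le|t|$ and use (2.24). Splitting the result at $|t|=m$ and using (2.21), we get

$$
\iint K|v||v'|\le C\int|t|\log\frac1{|t|}\,|v|\,dx\le C\log\frac1m\,\big(\mathcal N(v)+m^2\big)\le C\log\frac1m\;\mathcal N(v).
$$

Since $m^{1/4}\log(1/m)\to0$, the error is $o(1)\mathcal N(v)$. ∎

In (2.22), the singular kernel multiplies a nonnegative function. We may therefore truncate it when looking for a lower bound. For $A>0$ let $k^A:=\min(k,A)$, with value $A$ on the diagonal. By (2.20), $k^A$ is continuous on $\Gamma_\delta\times\Gamma_\delta$. Let $Q_A$ be the form (1.6) with $k^A$ in place of $k$. Then

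$$
Q_A(\eta)=\int_ZW_A\,\eta^2\,d\omega-\iint k^A\eta\eta'\,d\omega\,d\omega,\qquad W_A(z):=V(z)+\int_Zk^A(z,z')\,d\omega(z').
$$

As $A\to\infty$, $Q_A(\eta)$ increases to $Q(\eta)$. Moreover,

$$
\min_ZW_A\to+\infty . \tag{2.26}
$$

For $n=2$, this holds because every point of $Z$ is an atom of $\omega$. For $n=3$, it follows from (2.20), since $\int_Z\min(K(z-z'),A)\,d\omega(z')\ge c\log A$ for large $A$.

**Lemma 2.14.** *If $Q(\eta)>0$ for all $\eta\ne0$, then there is $c>0$ such that $Q_A(\eta)\ge c\|\eta\|_{L^2(Z)}^2$ for all $\eta$ and all large $A$.*

*Proof.* Otherwise, by monotonicity in $A$, there are $\eta_j$ with $\|\eta_j\|_{L^2(Z)}=1$ and $Q_j(\eta_j)\le1/j$. We may assume $\eta_j\rightharpoonup\eta$, so that $\|\eta_j-\eta\|^2\to1-\|\eta\|^2$. For fixed $A$, the double integral in $Q_A$ is weakly sequentially continuous. Hence, for $j\ge A$,

$$
\frac1j\ge Q_A(\eta_j)=Q_A(\eta)+\int_ZW_A(\eta_j-\eta)^2\,d\omega+o(1).
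$$

It follows that $Q_A(\eta)+(\min_ZW_A)(1-\|\eta\|^2)\le0$. Let $A\to\infty$. By (2.26), $\|\eta\|=1$, and then $Q(\eta)\le0$. This is a contradiction. ∎

*Proof of Theorem 2.12.* *Necessity.* Suppose that (2.6) holds with some $\kappa\ge0$. By Theorem 2.9, $\bar u$ is regular. We claim that

$$
Q(\eta)\ge2\kappa\|\eta\|_{L^1(Z)}^2\qquad\forall\eta\in L^2(Z). \tag{2.27}
$$

We may assume $Q(\eta)<\infty$. By (2.20), $K(z-z')(\eta-\eta')^2$ is then integrable off the diagonal. By truncation and dominated convergence, we may also assume that $\eta$ is bounded.

Let $u^\varepsilon:=\mathbf 1_{\{t<\varepsilon\eta(z)\}}$ near $Z$ and $u^\varepsilon:=\bar u$ elsewhere. For $v=u^\varepsilon-\bar u$ we have $\tau_v=\varepsilon^2\eta^2/2$ and $\|v\|_1=\varepsilon\|\eta\|_{L^1(Z)}+o(\varepsilon)$. The double integral in (2.22) equals

$$
\varepsilon^2\iint_{Z\times Z}\ \iint_{\eta(z')<s'<s<\eta(z)}k\big((z,\varepsilon s),(z',\varepsilon s')\big)(1+O(\varepsilon))\,ds'\,ds\;d\omega\,d\omega .
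$$

Pairs with $z=z'$ do not contribute. For the others, $|x-x'|\ge c|z-z'|$, so the kernel is bounded by $CK(z-z')$. By dominated convergence, the expression is $\frac{\varepsilon^2}4\iint k(\eta-\eta')^2\,d\omega\,d\omega+o(\varepsilon^2)$. Thus

$$
J(u^\varepsilon)-J(\bar u)=\tfrac12\varepsilon^2Q(\eta)+o(\varepsilon^2), \tag{2.28}
$$

and (2.27) follows. This proves the first assertion and the implication (i)⇒(ii).

*(ii)⇒(iii).* By Lemma 2.14 and (2.26), we can fix $A$ and $c>0$ with $Q_A\ge c\|\cdot\|_{L^2(Z)}^2$ and $W_A\ge c$.

First let $v=u-\bar u$ vanish outside $\Gamma_\delta$. Replacing $k$ by $k^A$ does not increase the double integral in (2.22). By (2.23) with $H=1$, we have $\iint_{\{t'<t\}}u(1-u')\le C\mathcal N(v)$. Since $k^A$ is continuous, we may thus replace $k^A(x,x')\,dx'dx$ by $k^A(z,z')\,d\omega(z')\,dt'\,d\omega(z)\,dt$, at a cost of $o(1)\mathcal N(v)$ as $\delta\to0$.

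We now apply (2.23) to this frozen kernel and use $\int(u_t-\bar u)(z',t')\,dt'=t$. This gives

$$
\begin{aligned}
J(u)-J(\bar u)&\ge\int_ZW_A\tau_v\,d\omega-\frac12\iint k^A\eta_v\eta_v'\,d\omega\,d\omega-o(1)\mathcal N(v)\\
&=\frac12Q_A(\eta_v)+\int_ZW_A\Big(\tau_v-\frac12\eta_v^2\Big)d\omega-o(1)\mathcal N(v)\\
&\ge(c-o(1))\,\mathcal N(v),
\end{aligned} \tag{2.29}
$$

where the last step uses (2.21). Fix $\delta$ so small that the right-hand side is at least $\frac c2\mathcal N(v)$.

For general $u$, write $u-\bar u=v_0+v_1$ with $v_0:=(u-\bar u)\mathbf 1_{\Gamma_\delta}$. Outside $\Gamma_\delta$ we have $|\bar\sigma|\ge2c_1$ for some $c_1>0$, and $\bar\sigma v_1=|\bar\sigma||v_1|$. If $\|u-\bar u\|_1$ is small, then (2.1) and the mean value theorem give $J(u)-J(\bar u+v_0)\ge c_1\|v_1\|_1$. Therefore

$$
J(u)-J(\bar u)\ge\tfrac c2\,\mathcal N(v_0)+c_1\|v_1\|_1 . \tag{2.30}
$$

Since $\operatorname{dist}(x,Z)\le C|t|$ on $\Gamma_\delta$, this is (iii).

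*(iii)⇒(i).* By Theorem 2.9, $\bar u$ is regular, so $|\{\operatorname{dist}(\cdot,Z)\le s\}|\le Cs$ for all $s>0$. For $|v|\le1$ it follows that $\int\operatorname{dist}(x,Z)|v|\ge s(\|v\|_1-Cs)$. As in [5, Proposition 2.7], we choose $s=\|v\|_1/(2C)$ and obtain (i). ∎

*Remark 2.15.* The form $Q$ continues the one found in [9]. If $k$ were continuous and $\bar\sigma$ were $C^1$, then (2.25) would give $V+\int_Zk\,d\omega=|\nabla\bar\sigma|\,X\cdot\nu$, and so

$$
Q(\eta)=\int_Z|\nabla\bar\sigma|\,(\eta\,X\cdot\nu)^2\,d\mathcal H^{n-2}+J''(\bar u)(\eta\omega)^2 .
$$

For (P), neither term on the right is finite, and only the arrangement (1.6) is meaningful.

*Remark 2.16.* Every local minimizer satisfies (ii) after an arbitrarily small change of $L$. To see this, add $\frac12q(x)(y-\bar y(x))^2$ to $L$, where $0\le q\in C_c^\infty(\Omega)$ and $q\not\equiv0$. This preserves (A2) and $\bar\sigma$. By the formula for $k$ and by (2.25), $Q(\eta)$ increases by $\int_\Omega q\,\hat y^2$, where $\hat y=\int_ZG_{\bar u}(\cdot,z)\bar y(z)\eta(z)\,d\omega(z)$.

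If this increase is zero, then $\hat y=0$ in $\Omega$ by unique continuation. The measure $\bar y\eta\,\omega$ then annihilates all solutions of the linearized problem with a source in $L^4(\Omega)$ and zero boundary data. These solutions are dense in $W^{1,4}(\Omega)$, so the measure vanishes. As $\bar y\bar\varphi=-\lambda\neq0$ on $Z$, we conclude that $\eta=0$.

## 3. Problems with a volume constraint

We now prescribe the amount of insulation. Let $0<m_0<|\Gamma|$ and consider

$$
(\mathrm P_0)\qquad\text{Minimize }\int_\Omega L(x,y_u)\,dx+\int_\Gamma l(x,y_u)\,dx\quad\text{such that }0\le u\le1,\quad\int_\Gamma u=m_0 .
$$

By the first-order condition and the bathtub principle, a local minimizer satisfies (1.2) with some multiplier $\lambda\in\mathbb R$. We define $J$ with this $\lambda$. On the feasible set, it differs from the objective of $(\mathrm P_0)$ by a constant. If $\Gamma$ is connected, then $Z\ne\emptyset$.

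**Theorem 3.1.** *Suppose that* (A1) *and* (A2) *hold and that $\Gamma$ is connected. Let $\bar u$ be feasible for $(\mathrm P_0)$ and satisfy (1.2) with a multiplier $\lambda>0$. Then Theorems 2.9 and 2.12 hold for $(\mathrm P_0)$, with $u$ restricted to the feasible set and $\eta$ restricted by $\int_Z\eta\,d\omega=0$.*

*Proof.* *Regularity.* Minimality was used only in (2.13) and (2.18), for perturbations $v$ supported within distance $O(r)$ of a degenerate zero $x_0$. We restore the volume by a function $\tilde v$ of one sign, with $\|\tilde v\|_1=m:=|\int v|$, supported at a fixed positive distance from $x_0$. The mixed term in (2.5) is then $O(\|v\|_1^2)$.

For $n=3$ we have $m\le\|v\|_1\le Cr^2$, and for $n=2$ we have $m=\|v\|_1=r$. So the conclusions drawn from (2.13) and (2.18) persist if

$$
\int\bar\sigma\tilde v-\frac12\iint k_u\tilde v\tilde v'\le
\begin{cases}o\big(m^2\log(1/m)\big)&\text{if }n=2,\\ Cm^{7/4}&\text{if }n=3,\end{cases} \tag{3.1}
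$$

as $m\to0$ and $u\to\bar u$ in $L^1(\Gamma)$. We construct $\tilde v\ge0$; the other sign is symmetric.

If $\{\bar\sigma>0\}$ is empty, then $\{\bar u<1\}$ is a subset of $Z$ of positive measure. Let $\tilde v$ be a multiple of $1-\bar u$, restricted to the complement of a small fixed neighborhood of $x_0$. The left-hand side of (3.1) is then $O(m^2)$.

Otherwise, both $\{\bar\sigma>0\}$ and its complement have positive measure.

For $n=2$, take a component of $\{\bar\sigma>0\}$ and an endpoint $x_1\ne x_0$ of it. Let $\tilde v$ be the indicator function of its subarc of length $m$ ending at $x_1$. At $x_1$, (2.9) gives $|dp/ds|\le1/\pi$. By (2.8),

$$
|\bar\sigma(\xi)|\le\frac{2\lambda}\pi|\xi|\log\frac1{|\xi|}+C|\xi| .
$$

Hence $\int\bar\sigma\tilde v\le(\lambda/\pi+o(1))\,m^2\log(1/m)$. By (2.2) and (2.3), $\frac12\iint k_u\tilde v\tilde v'\ge(\lambda/\pi-o(1))\,m^2\log(1/m)$. This proves (3.1).

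For $n=3$, the set $\Gamma\setminus\{x_0\}$ is connected. So there is $x_1\ne x_0$ such that every neighborhood of $x_1$ meets both $\{\bar\sigma>0\}$ and its complement in positive measure. Then $x_1\in Z$. Fix a coordinate disc $B$ around $x_1$, away from $x_0$, so small that $k_u>0$ on $B\times B$ for $u$ near $\bar u$.

The disc $B$ contains a smaller disc on which $\bar\sigma\ge c>0$, and a density point of $\{\bar\sigma\le0\}$. Hence it contains a family of parallel segments, of positive transversal measure, that join $\{\bar\sigma\le0\}$ to $\{\bar\sigma\ge c\}$. Since $\bar\sigma\in C^{0,3/4}$, each segment meets $\{0<\bar\sigma<\varepsilon\}$ in a set of length at least $c'\varepsilon^{4/3}$ for small $\varepsilon$.

We can therefore take for $\tilde v$ the indicator function of a subset of $B\cap\{0<\bar\sigma<Cm^{3/4}\}$ of measure $m$. The first term of (3.1) is then at most $Cm^{7/4}$, and the second is nonpositive.

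*Necessity.* Let $\eta$ be bounded with mean zero and $Q(\eta)<\infty$. In the definition of $u^\varepsilon$, replace $\eta$ by $\eta+c_\varepsilon$, where the constant $c_\varepsilon=O(\varepsilon)$ is chosen so that $\int u^\varepsilon=m_0$. The proof of (2.28) is unchanged. A general $\eta$ with mean zero is approximated by its truncations minus their means.

*Sufficiency.* Apply the proof of Lemma 2.14 to the forms $Q_A(\eta)+A(\int_Z\eta\,d\omega)^2$. They increase to $Q(\eta)$ if $\eta$ has mean zero, and to $+\infty$ otherwise. So they are coercive for large $A$. Then (2.30) holds with the additional term $-\frac A2(\int_Z\eta_{v_0}\,d\omega)^2$ on the right.

The constraint $\int(v_0+v_1)=0$ gives $|\int_Z\eta_{v_0}\,d\omega|\le\|v_1\|_1+C\mathcal N(v_0)$. The additional term is therefore absorbed when $\|u-\bar u\|_1$ is small. ∎

The condition $\lambda>0$ is automatic for monotone problems of the type studied in [14].

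**Corollary 3.2.** *Let* (A1) *hold with $\Gamma$ connected. Let $0\le f\in C^\infty(\bar\Omega)$ with $f\not\equiv0$, and let $j\in C^\infty(\mathbb R)$ satisfy $j'>0$ on $(0,\infty)$. Consider the maximization of $\int_\Omega j(y_u)$ or of $\int_\Gamma j(y_u)$ subject to*

$$
-\Delta y_u=f,\qquad\partial_{\mathbf n}y_u+uy_u=0,\qquad0\le u\le1,\qquad\int_\Gamma u=m_0 .
$$

*Every local maximizer in $L^1(\Gamma)$ is the indicator function of finitely many arcs if $n=2$. If $n=3$, it is the indicator function of a region bounded by finitely many disjoint closed $C^1$ curves.*

*Proof.* Take $L=-j$ or $l=-j$. Comparison with the problem for $u\equiv1$ and Hopf's lemma give $\bar y>0$ on $\bar\Omega$. The same argument then gives $\bar\varphi<0$ on $\bar\Omega$. Since $Z\neq\emptyset$, the multiplier $\lambda$ is a value of $-\bar y\bar\varphi$, hence positive. Theorem 3.1 applies. ∎

## 4. Conclusions and outlook

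For the control of a Robin coefficient with smooth data and a positive price in dimensions two and three, local optimality forces a regular switching set. The structural assumption (1.3) is then a conclusion rather than a hypothesis. The necessary and the sufficient second-order conditions differ only in the strictness of one inequality for the form $Q$.

Several questions remain open. We have proved only $C^1$ regularity of the switching curves, which is all that the second-order conditions require. The estimate (2.19) is specific to the kernel $|x|^{-1}$, so the regularity proof does not cover $n\ge4$. The case $\lambda=0$, in which the leading singularity of $k$ vanishes on $Z$, is not treated. Finally, the growth estimate in Theorem 2.12(iii) is a natural starting point for discretization error estimates.

## References

[1] M. Allen and M. Smit Vega Garcia, *The fractional unstable obstacle problem*, Nonlinear Anal., 193 (2020), 111459.

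[2] J. Andersson, H. Shahgholian, and G. S. Weiss, *On the singularities of a free boundary through Fourier expansion*, Invent. Math., 187 (2012), pp. 535–587.

[3] X. Cabré, *Calibrations and null-Lagrangians for nonlocal perimeters and an application to the viscosity theory*, Ann. Mat. Pura Appl., 199 (2020), pp. 1979–1995.

[4] E. Casas, *Second order analysis for bang-bang control problems of PDEs*, SIAM J. Control Optim., 50 (2012), pp. 2355–2372.

[5] E. Casas, D. Wachsmuth, and G. Wachsmuth, *Sufficient second-order conditions for bang-bang control problems*, SIAM J. Control Optim., 55 (2017), pp. 3066–3090.

[6] E. Casas, D. Wachsmuth, and G. Wachsmuth, *Second-order analysis and numerical approximation for bang-bang bilinear control problems*, SIAM J. Control Optim., 56 (2018), pp. 4203–4227.

[7] S. Chanillo, C. E. Kenig, and T. To, *Regularity of the minimizers in the composite membrane problem in $\mathbb R^2$*, J. Funct. Anal., 255 (2008), pp. 2299–2320.

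[8] H. Chen and T. Weth, *The Dirichlet problem for the logarithmic Laplacian*, Comm. Partial Differential Equations, 44 (2019), pp. 1100–1139.

[9] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[10] E. Cinti, J. Serra, and E. Valdinoci, *Quantitative flatness results and BV-estimates for stable nonlocal minimal surfaces*, J. Differential Geom., 112 (2019), pp. 447–504.

[11] L. Ferreri, I. Mazari-Fouquer, and R. Prunier, *Unstable free boundary problems in optimal control theory: existence and regularity*, arXiv:2605.00694, 2026.

[12] A. Figalli, N. Fusco, F. Maggi, V. Millot, and M. Morini, *Isoperimetry and stability properties of balls with respect to nonlocal energies*, Comm. Math. Phys., 336 (2015), pp. 441–507.

[13] H. Maurer and N. P. Osmolovskii, *Second order sufficient conditions for time-optimal bang-bang control*, SIAM J. Control Optim., 42 (2004), pp. 2239–2263.

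[14] I. Mazari and Y. Privat, *Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients*, arXiv:2110.05930, 2021.

[15] C. Miranda, *Partial Differential Equations of Elliptic Type*, 2nd ed., Springer, Berlin, 1970.

[16] V. Pagliari, *Halfspaces minimise nonlocal perimeter: a proof via calibrations*, Ann. Mat. Pura Appl., 199 (2020), pp. 1685–1696.

[17] O. Savin and E. Valdinoci, *Regularity of nonlocal minimal cones in dimension 2*, Calc. Var. Partial Differential Equations, 48 (2013), pp. 33–39.

[18] E. T. Sawyer, *Unique continuation for Schrödinger operators in dimension three or less*, Ann. Inst. Fourier (Grenoble), 34 (1984), pp. 189–200.

[19] M. E. Taylor, *Partial Differential Equations*, Vols. II and III, 2nd ed., Springer, New York, 2011.

[20] F. Tröltzsch, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, American Mathematical Society, Providence, RI, 2010.

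[21] D. Wachsmuth and G. Wachsmuth, *Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$*, J. Nonsmooth Anal. Optim., 3 (2022).
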